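# Recovering edges without detecting them: a lower bound for shallow shrinkage cascades

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks what is gained by locating the discontinuities of a function before smoothing it. We compare such "indirect" methods with *cascades*: estimators that alternate linear transforms of arbitrary redundancy with coordinatewise rules such as soft thresholding, the modulus or the ReLU. Discontinuous rules are excluded. The test problem is to recover, under squared $L_2$ loss, the indicator of a ball with unknown centre and radius in dimension $d\ge2$, from Gaussian white noise of level $\tau$. Locating the edge gives risk $O(\tau^2)$.

We prove that every cascade with $k$ stages, whose operator norms have product at most $\Lambda$ (where $k,\Lambda\ge1$), has average risk at least $(2^k\Lambda)^{-C}(\tau/\log(1/\tau))^{4/(d+1)}$, with $C$ depending only on $d$. With transforms of bounded norm, $o(\log(1/\tau))$ stages therefore cannot improve on the exponent of a single curvelet-type thresholding. The restriction on depth is needed. Risk $O(\tau^2)$ is attained with $O(\log(1/\tau))$ stages of bounded norm, and also with polynomially many stages and $\Lambda=32$.

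## 1 Introduction

There are two standard ways of estimating a function with discontinuities. A direct method transforms the data, shrinks the coefficients and transforms back. An indirect method first locates the discontinuities and then smooths between them. Antoniadis and Gijbels (2002), building on Wang (1995) and Oudshoorn (1998), proposed an indirect wavelet method on an interval and derived its optimal rate of convergence. Their result leaves open whether the detection step is needed. On an interval it is worth at most logarithmic factors, since wavelet thresholding loses no more than that (Donoho and Johnstone (1994)). We show that in two or more dimensions it is worth a power of the noise level, even against direct methods that are composed a sublogarithmic number of times.

The literature on images with edges is large. Korostelev and Tsybakov (1993) attained the minimax rates by explicit edge estimation. Candès and Donoho (2004) showed that thresholding in one fixed frame, the curvelets, gives the rate $\tau^{4/3}$ up to logarithms in the plane, which is optimal for $C^2$ edges. For smoother edges, Dossal, Le Pennec and Mallat (2011) do better by searching over geometries, and remark that no fixed representation is known to match them. Schäfer (2016) proved an approximation barrier for $\alpha$-scaled systems. Kashin (2002) proved one for all orthogonal systems over the planar convex sets, an infinite-dimensional class. These lower bounds concern the sparsity of a single expansion.

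Many denoisers instead apply several transforms in succession. Examples are iterated shrinkage, scattering transforms (Mallat (2012)) and feedforward neural networks. Later stages can use what earlier ones have found, and Kadkhodaie et al. (2024) observed that trained networks adapt to the geometry of edges. Known limitations of networks concern their width (Eldan and Shamir (2016), Telgarsky (2016)), their norm at depth two (Parkinson et al. (2024)), or layers of norm at most one (Anil, Lucas and Grosse (2019)). We know of no earlier lower bound on denoising rates that separates networks of unlimited width and growing depth from unrestricted estimators.

Our benchmark is the simplest image with a curved edge, the indicator of a ball in dimension $d\ge2$. Locating the edge gives risk $O(\tau^2)$. Consider cascades with $o(\log(1/\tau))$ stages whose operator norms have product $\tau^{-o(1)}$, and whose rules are Lipschitz with derivatives of bounded variation. We prove that their best risk is $\tau^{4/(d+1)+o(1)}$, which one stage already achieves. The transforms are otherwise arbitrary and may be designed for this very problem. Stability alone does not explain the gap, because a much deeper cascade whose norms have product 32 attains $O(\tau^2)$.

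Section 2 defines cascades and recalls some facts from analysis. Section 3 gives the model, the attainable rates and the two estimates behind the lower bound. The main result is in Section 4, and Section 5 applies it to piecewise smooth images. The longer proofs are in the Appendix.

## 2 Cascades of linear transforms and shrinkage rules

Throughout, $d\ge2$, $Q=[0,1]^d$, and $H$ is the real space $L_2(Q)$, viewed as a subspace of $L_2(\mathbb R^d)$. We put
$$\gamma=\frac{2}{d+1}.$$
Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d$.

The data assign a number $Y(\varphi)$, linearly, to each $\varphi\in H$. If $A:H\to\mathbb R^p$ has rows $\varphi_i$, then $AY$ denotes the vector $(Y(\varphi_i))_i$. A *cascade with $k\ge1$ stages* is an estimator of the form
$$z^1=A_1Y+b_1,\qquad z^{\ell+1}=A_{\ell+1}(z^\ell)_++b_{\ell+1}\quad(1\le\ell\le k),\qquad \hat f=z^{k+1}\in H. \tag{1}$$
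Here $z^1,\dots,z^k$ lie in Euclidean spaces of arbitrary finite dimensions, and the positive part is taken coordinatewise. The linear maps $A_\ell$ and vectors $b_\ell$ are deterministic and may depend on the noise level.

The *gain* of the cascade is the product of operator norms $\prod_\ell\|A_\ell\|$. By homogeneity of the positive part, it can be redistributed freely among the $A_\ell$ without changing $\hat f$. We write $\mathcal D(k,\Lambda)$ for the cascades with at most $k$ stages and gain at most $\Lambda$.

Other rules reduce to the positive part. Suppose that $\eta(t)=c_0+\sum_jc_j(\pm t-t_j)_+$ with $\sum_{j\ge1}|c_j|\le V$. Placing a factor $|c_j|^{1/2}$ on each side of the $j$th positive part shows that applying such rules, possibly a different one in each coordinate, costs one stage and a factor $V$ in the gain. Soft thresholding, the absolute value and the identity all have $V=2$.

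A Lipschitz rule whose derivative has bounded variation is a locally uniform limit of such rules, with $V\le2\sup|\eta'|+\operatorname{Var}(\eta')$. The complex modulus is treated likewise, through $|w|=\frac12\int_0^{2\pi}(\operatorname{Re}\,we^{it})_+\,dt$. Our lower bound passes to these limits by dominated convergence, since the approximating estimators are uniformly Lipschitz functions of one finite Gaussian vector.

Thus soft thresholding of finitely many coefficients in any tight frame, however redundant, belongs to $\mathcal D(1,2)$. A $k$-fold iteration of such steps, or a ReLU network with $k$ layers of bounded norm, has gain at most exponential in $k$.

Let $D_\ell(Y)$ be the diagonal matrix with entries $\mathbf 1\{z_i^\ell(Y)>0\}$, and define
$$J_1=A_1,\qquad J_{\ell+1}(Y)=A_{\ell+1}D_\ell(Y)J_\ell(Y).$$
A Lipschitz function $z$ of one variable satisfies $z'=0$ almost everywhere on $\{z=0\}$, so $(z_+)'=z'\mathbf 1\{z>0\}$ almost everywhere. Hence, for every smooth curve $v(t)$ in $H$,
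$$\frac{d}{dt}z^\ell(Y+v(t))=J_\ell(Y+v(t))\,v'(t)\quad\text{for almost every }t. \tag{2}$$

We shall use two classical estimates. For $a\in L_2(S^{d-1})$, put $Ea(y)=\int_{S^{d-1}}e^{iy\cdot\omega}a(\omega)\,d\omega$.

**Theorem 1 (Agmon and Hörmander (1976); Tomas and Stein, see Stein (1993))** *For all $R>0$, and for $q=2(d+1)/(d-1)$,*
$$\int_{|y|\le R}|Ea(y)|^2\,dy\le CR\|a\|_2^2,\qquad \|Ea\|_{L_q(\mathbb R^d)}\le C\|a\|_2 .$$

We also need the fact that the positive part preserves slightly more than one derivative. For a real Lipschitz function $z$ on the circle $\mathbb T=\mathbb R/2\pi\mathbb Z$, with $|t-s|$ denoting arc distance, let
$$[z]^2=\iint_{\mathbb T^2}\frac{|z'(t)-z'(s)|^2}{|t-s|^{3/2}}\,ds\,dt .$$

**Lemma 1** *There is an absolute constant $C$ such that $[z_+]^2\le C[z]^2$ and, for $0<\kappa\le1$,*
$$\int_{\mathbb T}z'(t)^2\,\mathbf 1\{|z(t)|\le\kappa|z'(t)|\}\,dt\le C\kappa^{1/2}[z]^2 .$$

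The first inequality is a periodic case of a theorem of Bourdaud and Meyer (1991). The Appendix derives both from a Hardy inequality, which is the usual route to their theorem.

## 3 Estimation in a white noise model

We observe
$$Y(\varphi)=\langle f,\varphi\rangle+\tau W(\varphi),\qquad\varphi\in H, \tag{3}$$
where $W$ is standard Gaussian white noise and $0<\tau\le1/2$. We abbreviate this as $Y=f+\tau W$. Until Section 5 the signals of interest satisfy:

**M1:** $f=f_{x,r}$ is the indicator of the ball with centre $x$ and radius $r$.

**M2:** $x$ lies in the ball $X$ of radius $1/20$ about the centre of $Q$, and $r\in I=[1/10,3/10]$.

The jump has known size one, and the edge stays away from the boundary. The quadratic risk is $R(\hat f,f)=\mathbb E\|\hat f-f\|^2$. We write $R^*(\hat f)$ for its supremum under **M1–M2**, and $\bar R(\hat f)$ for its average when $(x,r)$ is uniform on $X\times I$. Lower bounds are proved for $\bar R$ and upper bounds for $R^*$.

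### 3.1 Attainable rates

Let $f_1,\dots,f_M$ be the functions $f_{x,r}$ with $(x,r)\in(X\times I)\cap\tau^2\mathbb Z^{d+1}$. Since the levels are known, the indirect method has only two steps:

**S1:** Compute the scores $S_a=Y(f_a)-\|f_a\|^2/2$ and locate the edge by $\hat a=\operatorname{argmax}_aS_a$.

**S2:** Return $f_{\hat a}$.

**Proposition 1** *For small $\tau$, the bound $R^*(\hat f)\le C\tau^2$ is attained by*

*(i) the estimator **S1–S2**;*

*(ii) a cascade with at most $C\log(1/\tau)$ stages and $\|A_\ell\|\le C$ for all $\ell$;*

*(iii) a cascade with at most $\tau^{-C}$ stages and gain at most $32$.*

**Proposition 2** *For small $\tau$, some $\hat f\in\mathcal D(1,2)$ satisfies $R^*(\hat f)\le C\tau^{4/(d+1)}\log(1/\tau)$.*

Part (i) of Proposition 1 is a standard property of least squares. Proposition 2 is the curvelet bound of Candès and Donoho (2004), written for balls in any dimension. Proofs of both propositions are in the Appendix.

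### 3.2 The response of a cascade to noise and to thin shells

The first estimate says that, under noise, few coordinates lie close to the point at which they switch on or off. Closeness is measured against each coordinate's own sensitivity to the noise. The estimate does not depend on the dimensions of the vectors $z^\ell$.

**Proposition 3** *Suppose that $\|A_1\|,\dots,\|A_k\|\le1$ and that $Y$ follows (3) for some $f\in H$. Let $\Pi$ be an orthogonal projection in $H$ of finite rank $n$. Fix $\ell\le k$, let $\varphi_i$ be the rows of $J_\ell(Y)$, and put $a_i=\|\Pi\varphi_i\|$. Then $\sum_ia_i^2\le n$ and, for $0<\kappa\le1$,*
$$\mathbb E\sum_ia_i^2\,\mathbf 1\{|z_i^\ell(Y)|\le\kappa\tau a_i\}\le C_0^{\ell}\,\kappa^{1/2}n,$$
*where $C_0\ge4$ is an absolute constant.*

**Proof of Proposition 3:** The sum $\sum_ia_i^2$ is the squared Hilbert–Schmidt norm of $J_\ell\Pi$, a contraction of rank at most $n$. This gives the first assertion.

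Let $W'$ be an independent copy of $W$. Regard $\Pi W$ and $\Pi W'$ as standard Gaussian vectors in the range of $\Pi$, and set
$$Y_t=Y+\tau\{(\cos t-1)\,\Pi W+\sin t\,\Pi W'\},\qquad t\in\mathbb T .$$
For each $t$, $Y_t$ has the law of $Y$. The velocity $\dot Y_t$ is independent of $Y_t$ and has the law of $\tau\Pi W$.

Write $z^\ell(t)=z^\ell(Y_t)$, and consider
$$\sum_i[z_i^\ell]^2=\iint\frac{\|\dot z^\ell(t)-\dot z^\ell(s)\|^2}{|t-s|^{3/2}}\,ds\,dt .$$
For $\ell=1$ its expectation is at most $C\tau^2n$, because $\mathbb E\|\dot Y_t-\dot Y_s\|^2\le\tau^2n|t-s|^2$. An affine contraction does not increase this quantity, and by Lemma 1 the positive part multiplies it by at most $C$. Hence $\mathbb E\sum_i[z^\ell_i]^2\le C^\ell\tau^2n$, with $C$ absolute.

The second inequality of Lemma 1, together with (2) and Fubini's theorem, now gives
$$\mathbb E\sum_i\langle\varphi_i,\dot Y_0\rangle^2\,\mathbf 1\{|z_i^\ell(Y)|\le\kappa|\langle\varphi_i,\dot Y_0\rangle|\}\le C^{\ell+1}\kappa^{1/2}\tau^2n .$$
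Given $Y$, the variable $\langle\varphi_i,\dot Y_0\rangle$ is $N(0,\tau^2a_i^2)$. Its modulus is at least $\tau a_i$ with probability greater than $0.3$. Restricting each term to that event proves the result. $\square$

The second estimate is geometric. Take radii $r_j=r_0+jh\in I$ for $0\le j\le N$, and let
$$v_{x,j}=f_{x,r_j}-f_{x,r_{j-1}},\qquad G_\psi(x)=\sum_{j=1}^N\langle\psi,v_{x,j}\rangle^2 .$$
Thus $G_\psi(x)$ is the total response of a filter $\psi$ to the thin shells centred at $x$. For a high-frequency filter, this response cannot be large on a very small set of centres.

**Proposition 4** *Let $\psi\in L_2(\mathbb R^d)$ be real, with $\hat\psi(\xi)=0$ for $|\xi|<\mu$. Then, for every measurable $X'\subset X$,*
$$\int_XG_\psi\le Ch\,\mu^{1-d}\|\psi\|^2, \tag{4}$$
$$\int_{X'}G_\psi\le Ch\,\mu^{-d(1-\gamma)}|X'|^{\gamma}\|\psi\|^2. \tag{5}$$

**Proof of Proposition 4:** Let $P_x$ average a function over the rotations about $x$. It is the orthogonal projection onto the functions radial about $x$. The $v_{x,j}$ are radial about $x$ and mutually orthogonal, and $\|v_{x,j}\|^2\le Ch$. By Bessel's inequality, $G_\psi(x)\le Ch\|P_x\psi\|^2$.

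Rotations commute with the Fourier transform. With $a_s(\omega)=\hat\psi(s\omega)$, Plancherel's theorem therefore gives
$$\|P_x\psi\|^2=c\int_\mu^\infty|Ea_s(sx)|^2s^{d-1}\,ds,\qquad \|\psi\|^2=c'\int_\mu^\infty\|a_s\|_2^2\,s^{d-1}\,ds .$$
The first part of Theorem 1 gives $\int_X|Ea_s(sx)|^2dx\le Cs^{1-d}\|a_s\|_2^2$. Since $2/q=1-\gamma$, Hölder's inequality and the second part give
$$\int_{X'}|Ea_s(sx)|^2dx\le C|X'|^\gamma s^{-d(1-\gamma)}\|a_s\|_2^2 .$$
Integrating over $s\ge\mu$ yields (4) and (5). $\square$

## 4 The risk of a cascade

We can now state the main result, which is proved in the Appendix.

**Theorem 2** *Let $d\ge2$. There is a constant $C$, depending only on $d$, such that for all $0<\tau\le1/2$, $k\ge1$, $\Lambda\ge1$ and $\hat f\in\mathcal D(k,\Lambda)$,*
$$\bar R(\hat f)\ \ge\ (2^k\Lambda)^{-C}\left(\frac{\tau}{\log(1/\tau)}\right)^{4/(d+1)} .$$

Together with Proposition 2, this identifies the best exponent.

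**Corollary 1** *Let $d\ge2$ and $\tau\to0$.*

*(i) If $1\le k=o(\log(1/\tau))$ and $2\le\Lambda=\tau^{-o(1)}$, then the infima of $\bar R$ and of $R^*$ over $\mathcal D(k,\Lambda)$ both equal $\tau^{4/(d+1)+o(1)}$.*

*(ii) Fix $B\ge1$ and $\eta>0$. For small $\tau$, a cascade with all $\|A_\ell\|\le B$ and $\bar R(\hat f)\le\tau^{4/(d+1)+\eta}$ has at least $c(d,B,\eta)\log(1/\tau)$ stages.*

By Proposition 1(ii), the order of depth in (ii) is exact when $B$ is a sufficiently large constant and $\eta<2-4/(d+1)$.

The idea of the proof is as follows. An estimator with risk much smaller than $h$ must reproduce the thin shell that appears when the radius grows by $h$. Suppose that $h$ is well below $\tau^{4/(d+1)}$. Propositions 3 and 4 then show that the ball has too little energy to switch the coordinates through which this shell travels, at any stage. So the shell passes through an essentially linear filter that does not depend on the ball. A single filter that passes all these shells also passes too much noise.

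**Remarks**

1. The gain bounds the Lipschitz constant of a cascade, but Proposition 1(iii) shows that a 32-Lipschitz estimator has risk $O(\tau^2)$. Theorem 2 is therefore a separation by depth at fixed gain, with no restriction on width. The least depth that attains $O(\tau^2)$ with gain 32 lies between $c\log(1/\tau)$ and $\tau^{-C}$. We do not determine it.

2. Hard thresholding, the argmax in **S1**, and iterations run to convergence are not covered. Some exclusion of this kind is unavoidable. Two stages of step functions compute the argmax, by comparing all pairs of scores and then counting wins.

3. The constant $C$ produced by the proof is large, and we do not claim that the logarithmic factor is sharp. The theorem concerns rates. It does not conflict with good performance of trained networks at a fixed resolution.

## 5 An illustrative example: piecewise smooth images

Fix $m>0$, $\alpha\ge1$ and $K\ge1$. Let $\mathcal H(m,\alpha,K)$ consist of the functions $g_1\mathbf 1_\Gamma+g_2\mathbf 1_{Q\setminus\Gamma}$, where $g_1,g_2$ have Hölder $C^m(Q)$ norm at most $K$, and
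$$\Gamma=\{x+s\omega:\ \omega\in S^{d-1},\ 0\le s\le r(\omega)\}$$
with $x\in X$ and $r:S^{d-1}\to I$ of $C^\alpha$ norm at most $K$. This is a multivariate counterpart of the piecewise smooth class of Antoniadis and Gijbels (2002). In this section constants may depend on $m,\alpha,K$.

**Corollary 2** *Let $d\ge2$, $\alpha>2$ and $m>d/(d-1)$. An indirect estimator has maximal risk $O(\tau^{\beta})$ over $\mathcal H(m,\alpha,K)$, where*
$$\beta=\min\left\{\frac{4m}{2m+d},\ \frac{2\alpha}{\alpha+d-1}\right\}>\frac4{d+1}.$$
*Cascades with $o(\log(1/\tau))$ stages and gain $\tau^{-o(1)}$ have maximal risk at least $\tau^{4/(d+1)+o(1)}$. They therefore miss the minimax rate by a power of $\tau$.*

**Proof of Corollary 2:** The class contains every $f_{x,r}$, so the lower bound follows from Theorem 2. The upper rate is that of Korostelev and Tsybakov (1993), and we recall a standard least squares argument for it.

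By the entropy bound for Hölder balls (Kolmogorov and Tikhomirov (1959)), there is a family $\mathcal G$ of regions with $\log|\mathcal G|\le C\delta^{-(d-1)/\alpha}$ that approximates every admissible $\Gamma$ within volume $\delta$. Cut $Q$ into $p^d$ equal cubes. Let $V_\Gamma$ consist of the functions that are, on each cube, one polynomial of degree at most $m$ inside $\Gamma$ and another outside. Locate the edge by choosing $\hat\Gamma\in\mathcal G$ to maximize the norm of the projection of $Y$ on $V_\Gamma$. Then smooth by letting $\hat f$ be that projection.

For some $\Gamma_*\in\mathcal G$ there is $g\in V_{\Gamma_*}$ with $\|g-f\|^2\le C(p^{-2m}+\delta)$. Since $\hat f$ minimizes $\|u\|^2-2Y(u)$ over $\bigcup_\Gamma V_\Gamma$,
$$\|\hat f-f\|^2\le\|g-f\|^2+2\tau\chi\|\hat f-g\|,$$
where $\chi$ is the largest norm of a projection of $W$ on one of the spaces $V_\Gamma+V_{\Gamma_*}$. The chi-square tail bound gives $\mathbb E\chi^2\le C(p^d+\log|\mathcal G|)$. Hence
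$$R(\hat f,f)\le C\{p^{-2m}+\tau^2p^d+\delta+\tau^2\delta^{-(d-1)/\alpha}\}.$$
Take $p\asymp\tau^{-2/(2m+d)}$ and $\delta=\tau^{2\alpha/(\alpha+d-1)}$. $\square$

For example, take $d=2$ and $m=\alpha=4$. Detection followed by smoothing gives $\tau^{8/5}$, while the cascades of Corollary 2 cannot improve on $\tau^{4/3+o(1)}$.

## 6 Appendix: Proofs

### Proof of Lemma 1

We first prove a Hardy inequality. If $w$ is bounded on $(0,1)$ and has mean zero, then
$$A:=\int_0^1\frac{w(t)^2}{t^{1/2}}\,dt\le72B,\qquad B:=\int_0^1\!\!\int_0^1\frac{|w(t)-w(s)|^2}{|t-s|^{3/2}}\,ds\,dt. \tag{6}$$
Indeed $\int w^2=\frac12\iint|w(t)-w(s)|^2\le B/2$, so the range $t\ge1/64$ contributes at most $4B$ to $A$. For $t<1/64$, average the inequality $w(t)^2\le2|w(t)-w(s)|^2+2w(s)^2$ over $s\in[32t,64t]$. The first term contributes at most $32B$. The second contributes at most
$$\frac1{16}\int_0^1w(s)^2\int_{s/64}^{s/32}t^{-3/2}\,dt\,ds\le\frac A2 .$$
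Since $A$ is finite, (6) follows.

Let $Z$ be the zero set of $z$, and let $\delta(t)$ be the distance from $t$ to $Z$, infinite if $Z$ is empty. The derivative $z'$ has mean zero on each component of $\mathbb T\setminus Z$, and both sides of (6) scale in the same way. Applying (6) from both ends of each component and summing gives
$$\int_{\mathbb T\setminus Z}z'(t)^2\,\delta(t)^{-1/2}\,dt\le C[z]^2. \tag{7}$$

For almost all $s,t$,
$$|(z_+)'(t)-(z_+)'(s)|\le|z'(t)-z'(s)|+|z'(t)|\,\mathbf 1\{|t-s|\ge\delta(t)\}.$$
Also $\int_{|t-s|\ge\delta}|t-s|^{-3/2}ds\le4\delta^{-1/2}$, and $z'=0$ almost everywhere on $Z$. So (7) gives the first assertion.

For the second, the points with $\delta(t)\le2\kappa$ contribute at most $C\kappa^{1/2}[z]^2$, by (7). Now suppose that $\delta(t)>2\kappa$ and $|z(t)|\le\kappa|z'(t)|$. Then $z$ keeps its sign on $[t-2\kappa,t+2\kappa]$. At one end of this interval, the tangent line at $t$ has the opposite sign and modulus at least $\kappa|z'(t)|$. Therefore
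$$\kappa|z'(t)|\le\int_{|s-t|\le2\kappa}|z'(s)-z'(t)|\,ds\le C\kappa^{5/4}\left(\int_{\mathbb T}\frac{|z'(s)-z'(t)|^2}{|s-t|^{3/2}}\,ds\right)^{1/2}.$$
Divide by $\kappa$, square, and integrate over these $t$. $\square$

### Proof of Theorem 2

We may assume that there are exactly $k$ stages, that $\|A_\ell\|\le1$ for $\ell\le k$, and that $\|A_{k+1}\|\le\Lambda$. Put $\rho=\bar R(\hat f)$. We compare the cascade, stage by stage, with its run on one fixed reference signal. This device resembles the hybrid argument of Bennett et al. (1997).

*Step 1: parameters.* Let
$$\varepsilon=\varepsilon_0\,C_0^{-k}\Lambda^{-2},\qquad\kappa=\varepsilon^{4d+6},$$
where $\varepsilon_0\in(0,1)$ will be fixed at the end. Until then no constant depends on $\varepsilon_0$. Note that $k^2\varepsilon\le1$.

Let $N=2^L$ be the smallest power of two that is at least $\varepsilon^{-(10d+16)}(\log(1/\tau)/\tau)^{2\gamma}$. Put $h=1/(5(N+1))$ and $\mu=\varepsilon/h$. Then
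$$h\asymp\varepsilon^{10d+16}\left(\frac{\tau}{\log(1/\tau)}\right)^{2\gamma},\qquad L+2\le C\varepsilon^{-1}\log(1/\tau). \tag{8}$$

By averaging, there is a ball with indicator $f_*$ such that $R(\hat f,f_*)\le\rho$. There is also an offset $r_0\in[1/10,1/10+h]$ such that the radii $r_j=r_0+jh$ satisfy
$$\int_X\sum_{j=0}^NR(\hat f,f_{x,r_j})\,dx\le\rho/h. \tag{9}$$
Using one and the same noise $W$, define $Y_*=f_*+\tau W$ and $Y_{x,j}=f_{x,r_j}+\tau W$. For an array of random vectors $U_{x,j}$, put
$$|||U|||^2=\mathbb E\int_X\sum_{j=1}^N\|U_{x,j}\|^2\,dx .$$
The shells $v_{x,j}$ fill an annulus of width at least $1/10$, so $|||v|||\ge c$.

*Step 2: removing very low and very high frequencies.* Let $P$ be the Fourier projection in $L_2(\mathbb R^d)$ onto $\{|\xi|\ge\mu\}$. Cut $Q$ into $n=\lceil1/(\varepsilon h)\rceil^d$ equal cubes, and let $\Pi$ project onto the span of their indicators. Then
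$$n\mu^{-d}\le C\varepsilon^{-2d}. \tag{10}$$

Only cubes meeting one of the two bounding spheres contribute to $v_{x,j}-\Pi v_{x,j}$. Hence $\|v_{x,j}-\Pi v_{x,j}\|^2\le C\varepsilon h$. Moreover,
$$|\hat v_{x,j}(\xi)|\le\int_{r_{j-1}}^{r_j}|E1(t\xi)|\,t^{d-1}\,dt,$$
so Minkowski's inequality and Theorem 1 give $\|v_{x,j}-Pv_{x,j}\|^2\le Ch^2\mu=C\varepsilon h$. Thus $s_{x,j}=\Pi Pv_{x,j}$ satisfies $|||v-s|||\le C\sqrt\varepsilon$.

*Step 3: the cascade acts almost linearly on the shells.* Define
$$e_\ell=|||\,z^\ell(Y_{x,j})-z^\ell(Y_{x,j-1})-J_\ell(Y_*)\,s_{x,j}\,||| .$$
Step 2 gives $e_1\le C\sqrt\varepsilon$. We claim that
$$e_{\ell+1}\le\|A_{\ell+1}\|\,(e_\ell+C\varepsilon),\qquad1\le\ell\le k. \tag{11}$$

Fix $\ell$. Let $\varphi_i$ be the rows of $J_\ell(Y_*)$, and put
$$z_i=z_i^\ell(Y_*),\qquad a_i=\|\Pi\varphi_i\|,\qquad\psi_i=P\Pi\varphi_i,\qquad\Theta_i(x)=\max_{0\le j\le N}|z_i^\ell(Y_{x,j})-z_i| .$$
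The quantities $z_i,a_i,\psi_i$ depend on $W$ but not on $(x,j)$, and $\|\psi_i\|\le a_i$.

We first bound $\Theta_i$ by the dyadic argument of Rademacher and Menshov. For $0\le p\le L$, divide $[0,N]$ into $2^p$ equal blocks. Let $m_{i,p}$ be the largest absolute increment of $j\mapsto z_i^\ell(Y_{x,j})$ between the ends of a block. The map $z^\ell$ is 1-Lipschitz, and the corresponding increments of the signal are indicators of disjoint subsets of $Q$. Hence $\sum_im_{i,p}^2\le1$. Likewise $\|z^\ell(Y_{x,0})-z^\ell(Y_*)\|\le1$. Each interval $[0,j]$ is a union of at most one block of each size. So, for all $x$ and $W$,
$$\sum_i\Theta_i(x)^2\le(L+2)^2. \tag{12}$$

For given $(x,j)$, write
$$\Delta_i=z_i^\ell(Y_{x,j})-z_i^\ell(Y_{x,j-1}),\qquad u_i=\langle\varphi_i,s_{x,j}\rangle=\langle\psi_i,v_{x,j}\rangle .$$
The corresponding increment of $(z_i^\ell)_+$ is $w_i\Delta_i$ for some $w_i\in[0,1]$. If $|z_i|>\Theta_i(x)$, no sign changes, and we can take $w_i=\mathbf 1\{z_i>0\}$. In all cases, therefore,
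$$|w_i\Delta_i-\mathbf 1\{z_i>0\}u_i|\le|\Delta_i-u_i|+|u_i|\,\mathbf 1\{|z_i|\le\Theta_i(x)\}.$$
It follows that $e_{\ell+1}\le\|A_{\ell+1}\|(e_\ell+T^{1/2})$, where
$$T=\mathbb E\sum_i\int_X\mathbf 1\{|z_i|\le\Theta_i(x)\}\,G_{\psi_i}(x)\,dx .$$

Let $X_i=\{x\in X:\Theta_i(x)>\kappa\tau a_i\}$. If $|z_i|\le\Theta_i(x)$, then either $|z_i|\le\kappa\tau a_i$ or $x\in X_i$. Accordingly $T\le T_1+T_2$, with one term for each case.

For the first case, (4), Proposition 3 and (10) give
$$T_1\le Ch\mu^{1-d}\,\mathbb E\sum_ia_i^2\mathbf 1\{|z_i|\le\kappa\tau a_i\}\le C\varepsilon^{1-2d}C_0^k\kappa^{1/2}\le C\varepsilon^2 .$$

For the second, Chebyshev's inequality and (12) give $\sum_ia_i^2|X_i|\le(L+2)^2/(\kappa\tau)^2$. Since $\sum_ia_i^2\le n$, Hölder's inequality yields
$$\sum_ia_i^2|X_i|^\gamma\le n^{1-\gamma}\left(\frac{L+2}{\kappa\tau}\right)^{2\gamma}.$$
Apply (5) for each fixed $W$. By (8), (10) and $2\gamma\le2$,
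$$T_2\le Ch\,(n\mu^{-d})^{1-\gamma}\left(\frac{L+2}{\kappa\tau}\right)^{2\gamma}\le C\varepsilon^{10d+16}\,\varepsilon^{-2d}\,(\varepsilon\kappa)^{-2}=C\varepsilon^2 .$$
This proves (11). Iterating it gives
$$e_{k+1}\le C\Lambda(\sqrt\varepsilon+k\varepsilon)\le C\Lambda\sqrt\varepsilon\le C\sqrt{\varepsilon_0}. \tag{13}$$

*Step 4: the linear part passes little of the shells.* Let $\bar J=\mathbb EJ_{k+1}(Y_*)$, and let $g_1,\dots,g_n$ be an orthonormal basis of the range of $\Pi$. By (2) and Gaussian integration by parts,
$$\mathbb E\{(\hat f(Y_*)-f_*)\,W(g_p)\}=\tau\bar Jg_p .$$
The variables $W(g_p)$ are orthonormal, so Bessel's inequality gives
$$\tau^2\|\bar J\Pi\|_{HS}^2\le R(\hat f,f_*)\le\rho .$$

Apply (4) to $\psi=P\Pi\bar J^*g$, and sum over $g$ in an orthonormal basis of $H$. We obtain
$$|||\bar Js|||^2\le Ch\mu^{1-d}\frac{\rho}{\tau^2}=C\,\frac{\rho}{h}\cdot\frac{h^{d+1}}{\varepsilon^{d-1}\tau^2}\le C\,\frac\rho h. \tag{14}$$
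The last step uses $h^{d+1}\le C\varepsilon^d\tau^4$, which follows from (8).

*Step 5: conclusion.* Let $m_{x,j}=\mathbb E\{\hat f(Y_{x,j})-\hat f(Y_{x,j-1})\}$. By Jensen's inequality and (9), $|||v-m|||\le2\sqrt{\rho/h}$. By Jensen's inequality again, $|||m-\bar Js|||\le e_{k+1}$. Combining these with (13) and (14),
$$c\le|||v|||\le C\sqrt{\rho/h}+C\sqrt{\varepsilon_0}.$$
Fix $\varepsilon_0$, depending only on $d$, so that the last term is at most $c/2$. Then $\rho\ge c'h$. The theorem follows from (8), because $2^k\Lambda\ge2$ allows every constant factor to be absorbed into the exponent. $\square$

### Proof of Proposition 1

On $X\times I$ we have $\|f_{x,r}-f_{x',r'}\|^2\asymp|x-x'|+|r-r'|$. Given the true $f$, choose a grid element $f_o$ with $\|f_o-f\|\le C\tau$. Put
$$\Delta_a=f_a-f_o,\qquad\xi(\varphi)=Y(\varphi)-\langle f_o,\varphi\rangle,\qquad U=\max_a\{\xi(\Delta_a)-\|\Delta_a\|^2/4\}\ge0 .$$
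If $\|\Delta_a\|=\tau t$, the $a$th term is at most $\tau^2t(C+Z-t/4)$ with $Z$ standard normal. Its positive part has expectation at most $C\tau^2e^{-ct^2}$. Since $t^2$ is comparable to the distance in $\mathbb Z^{d+1}$ between the two grid indices, summing over $a$ gives
$$\mathbb EU\le C\tau^2. \tag{15}$$

(i) We have $S_a-S_o=\xi(\Delta_a)-\|\Delta_a\|^2/2\le U-\|\Delta_a\|^2/4$. Hence
$$S_a\ge\max_bS_b-\tau^2\quad\Longrightarrow\quad\|\Delta_a\|^2\le4(U+\tau^2). \tag{16}$$
Together with (15), this proves (i).

(ii) The running maxima $\bar S_a=\max_{b\le a}S_b$ are computed in $\lceil\log_2M\rceil$ rounds. In round $p=0,1,\dots$, each entry $a>2^p$ is replaced by the maximum of entries $a$ and $a-2^p$. Since $\max(s,t)=s_+-(-s)_++(t-s)_+$, a round costs one stage and a bounded factor in the gain.

One more stage computes $m_a=(\bar S_a-\bar S_M+\tau^2)_+$. With $m_0=0$, return
$$\hat f=\tau^{-2}\sum_a(m_a-m_{a-1})f_a .$$
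This is a convex combination of functions $f_a$ that satisfy the premise of (16), so its risk is at most $C\tau^2$. The number of stages is of order $\log(1/\tau)$, and the gain is at most $\tau^{-C}$. Spreading the gain evenly gives $\|A_\ell\|\le C$.

(iii) We use successive projections onto half-spaces to subtract a fixed fraction of the signal from the data. The construction was suggested by the $Q$-aggregation of Dai, Rigollet and Zhang (2012).

Let $y_0$ be the projection of $Y$ on $V=\operatorname{span}\{f_a\}$. The state is $(y,s)\in V\times\mathbb R$, initially $(y_0,0)$. Write $T=\tau s$ and
$$S_a(y,t)=\langle y,f_a\rangle-\tfrac12(1-t)\|f_a\|^2,\qquad\sigma_a=T-t-\tau^2S_a(y,t).$$
Increase $t$ from $-1$ to $1/16$ in $O(\tau^{-4})$ steps of size at most $\tau^4$. After each step, project the state orthogonally onto $\{\sigma_a\ge0\}$, for $a=1,\dots,M$ in turn. Such a projection subtracts $\lambda f_a$ from $y$ and adds $\lambda$ to $T$, for some $\lambda\ge0$. Call it *effective* if $\lambda>0$. At all times,
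$$y=y_0-\sum_b\lambda_bf_b,\qquad\lambda_b\ge0,\qquad\sum_b\lambda_b=T .$$
At the end, return $\hat f=16(y_0-y)$.

Work on the event $\Omega=\{\max_a|Y(f_a)|\le2\}$. Initially every $\sigma_b\ge0$. No projection decreases any $\sigma_b$, since $\langle f_a,f_b\rangle\ge0$. A step in $t$ decreases each $\sigma_b$ by at most $2\tau^4$. Hence $\sigma_b\ge-2\tau^4$ at all times.

Just after an effective projection, $T=t+\tau^2S_a(y,t)\le t+2\tau^2$. Thus $T\le1/8$ throughout. It follows that $S_b(y,t)\ge-4$, and so $T\ge t-6\tau^2$. Therefore $|T-t|\le6\tau^2$ just before every effective projection, and also at the end.

Among the effective projections, take one for which $R=\|\Delta_a\|$ is largest. Just before it, $\sigma_a<0$ and $\sigma_o\ge-2\tau^4$. Hence
$$\begin{aligned}
-2\tau^2&\le S_a(y,t)-S_o(y,t)\\
&=\xi(\Delta_a)-\sum_b\lambda_b\langle\Delta_b,\Delta_a\rangle+(t-T)\langle f_o,\Delta_a\rangle-\tfrac12(1-t)R^2\\
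&\le U+\left(\tfrac14+\tfrac18-\tfrac{15}{32}\right)R^2+6\tau^2 .
\end{aligned}$$
So $R^2\le C(U+\tau^2)$. On $\Omega$ we conclude that $\|\hat f-f_o\|\le16TR+|16T-1|\le2R+96\tau^2$.

It remains to write this procedure in the form (1). Carry the vector $(y_0,y,s)$, so that the first linear map has norm $\sqrt2$ and the last has norm $16\sqrt2$. After an isometric change of coordinates, projection onto a half-space takes the positive part of one coordinate. Pass every other coordinate $w$ as $(w+b)_+-b$. On $\Omega$ all states lie in a fixed bounded set, so this is exact there if $b$ is large enough. The resulting cascade has gain at most 32 and $O(M\tau^{-4})$ stages.

Finally, $\mathbb P(\Omega^c)\le2Me^{-1/(2\tau^2)}$. The cascade is 32-Lipschitz and its value at $y_0=0$ has norm at most 2, so $\|\hat f\|\le2+32\|y_0\|$. By the Cauchy–Schwarz inequality, $\Omega^c$ contributes $o(\tau^2)$ to the risk. Now (15) completes the proof. $\square$

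### Proof of Proposition 2

We use the second dyadic decomposition (Stein (1993), Chapter IX). For $\mu=2,4,\dots$, let $\theta$ range over a maximal $\mu^{-1/2}$-separated subset of $S^{d-1}$, which has $O(\mu^{(d-1)/2})$ points. Let $D=D_{\mu\theta}$ stretch by $\mu$ along $\theta$ and by $\mu^{1/2}$ across it.

There are smooth windows $m_{\mu\theta}$, supported where $|\xi|\asymp\mu$ and $|\xi/|\xi|-\theta|\le C\mu^{-1/2}$, whose squares sum to one together with that of a low-frequency window. Index the latter by $\mu=1$, with $D$ the identity. The functions $m_{\mu\theta}(D\,\cdot)$ are supported in a fixed cube $[-A,A]^d$, with derivatives of each order bounded uniformly.

By Fourier series on this cube, for a suitable $c$ the functions $\phi_{\mu\theta l}$ with Fourier transforms
$$c\,(\det D)^{-1/2}m_{\mu\theta}(\xi)\exp(-i\pi\,l\cdot D^{-1}\xi/A),\qquad l\in\mathbb Z^d,$$
form a Parseval frame. Their real and imaginary parts, restricted to $Q$, form a Parseval frame of $H$.

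Away from the origin, the asymptotics of Bessel functions give
$$\hat f_{x,r}(\xi)=r^de^{-ix\cdot\xi}\sum_\pm e^{\pm ir|\xi|}b_\pm(r|\xi|),$$
where $b_\pm$ are symbols of order $-(d+1)/2$. On the support of $m_{\mu\theta}$, $\mu\ge2$, the function $|\xi|-\theta\cdot\xi$ has uniformly bounded derivatives in the variable $D^{-1}\xi$. Integration by parts therefore gives, for every $p$,
$$|\langle f_{x,r},\phi_{\mu\theta l}\rangle|\le C_p\,\mu^{-(d+1)/4}\sum_\pm(1+|l-l_\pm|)^{-p},$$
for certain points $l_\pm$ with $|l_\pm|\le C\mu$. For $\mu=1$ the same bound follows from the smoothness of $\hat f_{x,r}$.

Keep the real frame elements with $\mu\le\tau^{-2}$ and $|l|\le\tau^{-3}$. Their number $M'$ is at most $\tau^{-C}$, and the discarded coefficients have energy $O(\tau^2)$. Soft threshold each retained coefficient at $\sqrt{2\log M'}$ times its standard deviation, and synthesize. This estimator belongs to $\mathcal D(1,2)$.

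By Donoho and Johnstone (1994), a coefficient with mean $c_i$ and standard deviation at most $\tau$ is then estimated with mean squared error at most $(2\log M'+1)\{\tau^2/M'+\min(c_i^2,\tau^2)\}$. Using $\min(c_i^2,\tau^2)\le\tau^{3/2}|c_i|^{1/2}$, we find
$$\sum_i\min(c_i^2,\tau^2)\le C\sum_\mu\min\{\mu^{-1},\ \tau^{3/2}\mu^{(3d-5)/8}\}\le C\tau^{4/(d+1)} .$$
Synthesis is a contraction, so the result follows. $\square$
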